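# Noise thresholds for bearing-only formation control under persistence of excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bearing-only law of Tang, Cunha, Hamel and Silvestre exponentially stabilizes the shape and scale of a bearing persistently exciting (BPE) formation. This paper asks how much white velocity noise the law tolerates. For every periodic BPE desired formation, the error has a stationary law under weak noise and diverges in probability under strong noise. The stationary law always has infinite moments of high order. The threshold is determined in two settings. For oscillations about an infinitesimally bearing rigid formation, with amplitude below an explicit bound, it is given in closed form for every dimension, gain and period. For planar formations on any connected graph, in the limit of fast uniform rotation, the critical noise variance is half the gain times the strength of the graph, with edges weighted by their squared desired lengths.

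## I. INTRODUCTION

Bearing-only formation control is attractive because a direction is easier to measure than a range. When the desired bearings are constant, the formation must be bearing rigid, and its scale remains undetermined [2]. Tang, Cunha, Hamel and Silvestre [1] showed that persistence of excitation removes both limitations. If the desired formation is BPE, a projection law stabilizes it up to a translation, even on a tree. The approach also covers leader-follower structures [3], was developed further in [4], and was recently combined with time-varying gains that prescribe the convergence rate [5]. Robustness has been studied for constant desired bearings and bounded deterministic disturbances [6], [7].

This paper asks whether the law of [1] keeps the agents together when their velocities are noisy. Exponential stability does not settle this. The feedback along an edge is orthogonal to that edge, so it removes squared error only at a bounded rate, however large the error is. White noise adds squared error at a constant rate. For periodic BPE desired formations we prove that:

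1. Weak noise gives a heavy-tailed stationary error, and strong noise disperses the formation (Theorem 1).
2. For oscillations of limited amplitude about a rigid formation, the noise threshold and the critical moment have exact formulas at every gain and period (Theorem 2).
3. For uniformly rotating planar formations on any connected graph, the threshold in the limit of fast rotation is given by the strength of the graph. Below it, the limiting stationary law is explicit (Theorem 3).

To our knowledge, no such threshold has been established for BPE formations. The closest phenomena occur in planar gases with logarithmic attraction. Their second moment reveals a critical temperature [8], and the temperature at which they collapse on a graph is governed by its arboricity [9]. The transition here concerns escape to infinity, and the closed loop is not a gradient system. Our radial drift criterion follows Lamperti's method [10]. The Lyapunov function for Theorem 3 adapts Graf's construction from many-body scattering [11] and averages it over many scales.

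Section II collects the background. Section III introduces the noisy closed loop and proves the general bounds. Section IV derives the sharp thresholds and shows that another bearing-only law has none. Examples are given in Section V and conclusions in Section VI.

## II. PRELIMINARIES ON GRAPH THEORY AND FORMATION CONTROL

### A. Notation

Let $d\ge2$. For nonzero $y\in\mathbb R^d$, put $\pi(y)=I_d-yy^\top/\|y\|^2$, and set $\pi(0)=0$. In terms of the sine of the angle between $y$ and $z$, one checks that

$$\|y\|\,\|\pi(y)z\|=\|z\|\,\|\pi(z)y\|,\qquad \|\pi(y)-\pi(z)\|\le\min\Big\{1,\frac{\|y-z\|}{\|y\|}\Big\}\quad(y\ne0).\tag{1}$$

The mean of a periodic function over one period is written $\langle\cdot\rangle$. For a measure $\nu$, we write $\nu(f)=\int f\,d\nu$. The constant $C$ may change from line to line.

### B. Graph theory

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ vertices and $m$ arbitrarily oriented edges. If edge $k$ goes from $i$ to $j$, define $H_kx=x_j-x_i$ for $x\in\mathbb R^{dn}$. Let

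$$\mathcal X=\Big\{x\in\mathbb R^{dn}:\sum_i x_i=0\Big\},\qquad N=\dim\mathcal X=d(n-1).$$

The Laplacian $L=\sum_kH_k^\top H_k$ is positive definite on $\mathcal X$.

For a partition $\mathcal P$ of the vertices into $|\mathcal P|$ parts, let $\Pi_{\mathcal P}$ replace each $x_i$ by the mean over its part. This is an orthogonal projection of $\mathcal X$ of rank $d(|\mathcal P|-1)$.

Given edge weights $w_k>0$, let $w(\mathcal P)$ be the total weight of the edges joining different parts. The *strength* of the graph is

$$\operatorname{str}(\mathcal G,w)=\min_{|\mathcal P|\ge2}\frac{w(\mathcal P)}{|\mathcal P|-1}.$$

By the Tutte–Nash-Williams theorem, it is the value of a largest fractional packing of spanning trees under the capacities $w$. It is computable in polynomial time [12].

### C. Formation control

Let $p$ and $p^*(t)$ be the actual and desired configurations. Their edge vectors are $e_k=H_kp$ and $e_k^*=H_kp^*$. We also write $p_{ij}=p_j-p_i$. The bearing Laplacian is $L_B(p)=\sum_kH_k^\top\pi(H_kp)H_k$. The control law of [1], with gain $k_p>0$, is

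$$v_i=-k_p\sum_{j\in\mathcal N_i}\pi(p_{ij})\,p_{ij}^*+\dot p_i^*.\tag{2}$$

The following assumption holds throughout.

**Assumption 1.** The desired configuration is $C^1$ with bounded velocity. Its edge vectors are $T$-periodic and never vanish. It is BPE, that is, $\langle L_B(p^*)\rangle\ge\mu L$ for some $\mu>0$.

For periodic edge vectors, the last condition is equivalent to the definition in [1]. Let $\ell_{\min}$ and $\ell_{\max}$ be the extreme values of $\|e_k^*(t)\|$ over $k$ and $t$.

## III. COHESION UNDER NOISE IN $\mathbb R^d$

### A. The noisy closed loop

Each agent obeys $dp_i=v_i\,dt+\sigma\,dW_i$, where $\sigma>0$ and the $W_i$ are independent standard Brownian motions. Let $\delta$ be the orthogonal projection of $p-p^*$ onto $\mathcal X$, so that $\delta$ is the error up to a translation. Under (2),

$$d\delta=b(t,\delta)\,dt+\sigma\,dW,\qquad b(t,x)=k_p\sum_kH_k^\top\pi(e_k^*+H_kx)\,e_k^*,\tag{3}$$

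where $W$ is a standard Brownian motion on $\mathcal X$.

The drift is bounded and Borel, so (3) has a unique strong solution [13]. By Girsanov's theorem, and since $d\ge2$, almost surely no two agents meet at a positive time. No collision assumption is therefore needed. Occlusions are not modeled.

Since $\pi(y)y=0$,

$$x^\top b(t,x)=-k_p\sum_k\|\pi(e_k^*+H_kx)e_k^*\|^2,\tag{4}$$

which is bounded. We also have

$$\xi:=\sup_{t\le T}\|\delta(t)-\delta(0)\|\le T\sup\|b\|+\sigma\sup_{t\le T}\|W(t)\|.\tag{5}$$

Thus all moments of $\xi$ are bounded uniformly in the initial state. Write $\mathbb E_x$ for expectation with $\delta(0)=x$, and let $QV(x)=\mathbb E_xV(\delta(T))$.

### B. Cohesive and dispersing formations

**Definition 1.** The formation is *cohesive* if $Q$ has an invariant probability measure $\nu$, called the *stationary law*. It *disperses* if $\mathbb P_x(\|\delta(t)\|\le R)\to0$ as $t\to\infty$, for all $x$ and $R$.

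The next lemma records the standard facts that we use.

**Lemma 1.** *The following hold for any bounded Borel $T$-periodic drift in (3).*

1. *The formation either is cohesive or disperses. In the first case, $\nu$ is unique and has a positive density, and the law of $\delta(jT)$ converges to $\nu$ in total variation from every initial state.*
2. *Suppose that $V\ge0$ is continuous and $QV-V\le g$, where $g$ is bounded above and is at most a negative constant outside a ball. Then the formation is cohesive and $\nu(g)\ge0$.*

*Proof.* The kernel $Q$ has a density with two-sided Gaussian bounds [14]. Hence the chain $\delta(jT)$ is Lebesgue-irreducible and aperiodic, and balls are small sets.

If such a chain has an invariant probability, it converges to it from almost every state. This extends to every state because $Q$ has a density. Otherwise, the probability of each small set tends to zero [15, Chs. 10, 13, 18]. The bound (5), applied from time $t$ to the next multiple of $T$, extends this to all times.

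Item 2 is Foster's criterion together with the comparison theorem [15, Chs. 11, 14]. ∎

For $a\in\mathcal X$, define

$$A_a(x)=N\sigma^2+\frac2T\,\mathbb E_x\int_0^T(\delta-a)^\top b(t,\delta)\,dt.$$

This is the mean growth rate of $\|\delta-a\|^2$ over one period.

**Lemma 2.** *Consider the law (2), and let $a\in\mathcal X$ and $q\ge0$.*

1. *If $\limsup_{\|x\|\to\infty}A_a(x)<-q\sigma^2$, the formation is cohesive and $\nu(\|x\|^q)<\infty$.*
2. *If $\liminf_{\|x\|\to\infty}A_a(x)>-q\sigma^2$, there is no stationary law with $\nu(\|x\|^q)<\infty$. For $q=0$, the formation disperses.*

*Proof.* Put $Y(x)=1+\|x-a\|^2$ and $Y_t=Y(\delta(t))$. The drift of $Y_t$ is $\alpha_t=N\sigma^2+2(\delta-a)^\top b$, which is bounded by (4). For $\phi\in C^2[1,\infty)$ with polynomially bounded derivatives, Itô's formula gives

$$(Q-I)(\phi\circ Y)(x)=\mathbb E_x\int_0^T\big[\phi'(Y_t)\alpha_t+2\sigma^2(Y_t-1)\phi''(Y_t)\big]dt.\tag{6}$$

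Let $s=1+q/2$ and $V=Y^s$. Since $|\sqrt{Y_t}-\sqrt{Y_0}|\le\xi$, equations (5) and (6) imply

$$(Q-I)V(x)=sT\,Y(x)^{q/2}\big(A_a(x)+q\sigma^2+o(1)\big)\qquad(\|x\|\to\infty).\tag{7}$$

Item 1 follows from Lemma 1 with $g=(Q-I)V$.

For item 2, suppose that $\nu$ is invariant and $\nu(Y^{q/2})<\infty$. Choose a smooth $\zeta$ on $(0,\infty)$ that equals $u^s$ for $u\le1$ and is constant for $u\ge2$. The function $\phi_M(u)=M^s\zeta(u/M)$ is bounded, so $\nu((Q-I)(\phi_M\circ Y))=0$.

Moreover, $|\phi_M'(u)|+u|\phi_M''(u)|\le Cu^{q/2}$ uniformly in $M$. By (5) and (6), it follows that $|(Q-I)(\phi_M\circ Y)|\le CY^{q/2}$. Dominated convergence as $M\to\infty$ gives $\nu((Q-I)V)=0$.

By (7), there is $v_0$ such that $(Q-I)V>0$ on $\{V\ge v_0\}$. Let $V_+=\max\{V-v_0,0\}$. Since $V-V_+$ is bounded, $\nu((Q-I)V_+)=0$. However, $(Q-I)V_+\ge0$ on $\{V<v_0\}$, and $(Q-I)V_+\ge(Q-I)V>0$ elsewhere. This contradicts the positivity of the density of $\nu$. ∎

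### C. Properties of BPE formations

**Theorem 1.** *Consider the law (2) under Assumption 1, and let $\Lambda=\sum_k\langle\|e_k^*\|^2\rangle$.*

1. *If $N\sigma^2<2k_p\mu\ell_{\min}^2$, the formation is cohesive.*
2. *If $N\sigma^2>2k_p\Lambda$, it disperses.*
3. *Whenever it is cohesive, $\nu(\|x\|^q)=\infty$ for every $q>0$ with $(N+q)\sigma^2>2k_p\Lambda$.*

*Proof.* By (4), $A_0=N\sigma^2-2k_p\mathcal D$, where

$$\mathcal D(x)=\frac1T\,\mathbb E_x\int_0^T\sum_k\|\pi(e_k)e_k^*\|^2dt\le\Lambda.$$

Items 2 and 3 follow from Lemma 2.

For item 1, let $\|x\|\to\infty$ along a sequence with $x/\|x\|\to z$. By (1) and (5),

$$\mathbb E_x\sup_{t\le T}\|\pi(e_k(t))-\pi(H_kz)\|\to0\qquad\text{whenever }H_kz\ne0.\tag{8}$$

Using (1) and $\|H_kz\|^2\le z^\top Lz$, we obtain

$$\liminf\mathcal D(x)\ge\sum_{k:H_kz\ne0}\frac{\big\langle\|e_k^*\|^2\,\|\pi(e_k^*)H_kz\|^2\big\rangle}{\|H_kz\|^2}\ge\ell_{\min}^2\,\frac{z^\top\langle L_B(p^*)\rangle z}{z^\top Lz}\ge\mu\ell_{\min}^2.$$

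Every sequence tending to infinity has such a subsequence, so Lemma 2 applies with $q=0$. ∎

## IV. SHARP NOISE THRESHOLDS

**Problem 1.** Determine the noise level at which cohesion is lost, in terms of the gain, the graph and the desired motion.

### A. Oscillation about a rigid formation

Let $p^0\in\mathcal X$ be the time average of the centered desired configuration, and put $e_k^0=H_kp^0=\langle e_k^*\rangle$. Suppose that $\mathcal G(p^0)$ is infinitesimally bearing rigid [2]. This means that every $e_k^0$ is nonzero and that the null space of $L_B(p^0)$ in $\mathcal X$ is $\mathbb Rp^0$. Define

$$\Theta(z)=\sum_k\|\pi(H_kz)e_k^0\|^2,\qquad \kappa=\inf\{\Theta(z):z\in\mathcal X,\ \|z\|=1,\ H_kz=0\text{ for some }k\}.$$

The function $\Theta$ is lower semicontinuous and, by rigidity, vanishes only on $\mathbb Rp^0$. The infimum is taken over a compact set disjoint from this line, so $\kappa>0$. For $n=2$ the set is empty and $\kappa=\infty$.

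**Theorem 2.** *Consider the law (2) under Assumption 1. Suppose that $\mathcal G(p^0)$ is infinitesimally bearing rigid and that*

$$\sum_k\langle\|e_k^*-e_k^0\|^2\rangle<4\kappa.\tag{9}$$

*Define*

$$\sigma_0^2=\frac{2k_p}{d(n-1)}\sum_k\big\langle\|\pi(e_k^0)e_k^*\|^2\big\rangle.$$

*The formation is cohesive if $\sigma<\sigma_0$ and disperses if $\sigma>\sigma_0$. In the first case, put $q_0=N(\sigma_0^2/\sigma^2-1)$. Then $\nu(\|x\|^q)$ is finite for $0\le q<q_0$ and infinite for $q>q_0$.*

*Proof.* Put $D_0=N\sigma_0^2/(2k_p)$ and

$$\mathcal C(x)=\frac1T\,\mathbb E_x\int_0^T\sum_k e_k^{0\top}\pi(e_k)e_k^*\,dt.$$

For every real $M$,

$$A_{Mp^0}=N\sigma^2-2k_p(\mathcal D+M\mathcal C).\tag{10}$$

Let $\Gamma$ be the compact set of limit points of $(\mathcal D(x),\mathcal C(x))$ as $\|x\|\to\infty$. We claim that every $(u,v)\in\Gamma$ has $v\ge0$, and that $v=0$ implies $u=D_0$. Take a sequence giving the limit $(u,v)$, with $x/\|x\|\to z$.

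Suppose first that $H_kz\ne0$ for all $k$. Then (8) gives $v=\Theta(z)\ge0$. If $v=0$, then $z=\pm p^0/\|p^0\|$, and (8) gives $u=D_0$.

Suppose next that some $H_kz$ vanishes. The edges with $H_kz\ne0$ still contribute $\Theta(z)\ge\kappa$ in the limit. For each remaining edge, completing the square gives

$$e_k^{0\top}\pi(e_k)e_k^*=\tfrac14\|\pi(e_k)(e_k^*+e_k^0)\|^2-\tfrac14\|\pi(e_k)(e_k^*-e_k^0)\|^2\ge-\tfrac14\|e_k^*-e_k^0\|^2.$$

Hence $v>0$ by (9), and the claim follows.

Fix $\varepsilon>0$. On the compact subset of $\Gamma$ where $|u-D_0|\ge\varepsilon$, the coordinate $v$ is bounded away from zero. So there is $M>0$ with $|u-D_0|\le\varepsilon+Mv$ on all of $\Gamma$. By (10),

$$\limsup_{\|x\|\to\infty}A_{Mp^0}\le N(\sigma^2-\sigma_0^2)+2k_p\varepsilon,\qquad \liminf_{\|x\|\to\infty}A_{-Mp^0}\ge N(\sigma^2-\sigma_0^2)-2k_p\varepsilon.$$

Since $\varepsilon$ is arbitrary, Lemma 2 gives all the assertions. ∎

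**Remark 1.** The threshold is the same whether the desired motion is traversed slowly or quickly.

### B. Rotating planar formations

We now drop rigidity. Let $d=2$, identify $\mathbb R^2$ with $\mathbb C$, and consider

$$e_k^*(t)=\exp(\mathrm i\omega t)\,e_k^*(0),\qquad \ell_k=\|e_k^*(0)\|>0,\qquad T=2\pi/\omega.\tag{11}$$

Here $\langle L_B(p^*)\rangle=L/2$, so the formation is BPE on every connected graph. It is *relaxed bearing rigid* in the terminology of [1].

We fix the graph, the desired shape, $k_p$ and $\sigma$, and let $\omega$ grow. Constants in this subsection do not depend on $\omega$. Define

$$\sigma_c^2=\frac{k_p}2\operatorname{str}(\mathcal G,w),\qquad w_k=\ell_k^2.\tag{12}$$

**Lemma 3.** *For every $y\in\mathbb R^2$,*

$$f_k(y):=\big\langle\pi(y+e_k^*)e_k^*\big\rangle=-\frac y2\min\Big\{1,\frac{\ell_k^2}{\|y\|^2}\Big\}.$$

*Proof.* Put $e=y+e_k^*$. For $e\ne0$,

$$\pi(e)e_k^*=-\pi(e)y=-\tfrac12\big(y-(e/\bar e)\,\bar y\big).$$

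Expand $1/\bar e$ as a geometric series, using $\overline{e_k^*}=\ell_k^2/e_k^*$. If $|y|<\ell_k$, then $e/\bar e$ contains only positive powers of $e_k^*$ and has mean zero. If $|y|>\ell_k$, its mean is $y/\bar y-\ell_k^2/\bar y^2$. Substitution proves both cases. The case $|y|=\ell_k$ follows by dominated convergence. ∎

Each edge thus acts on average as a linear spring at short range and through a logarithmic potential at long range. The averaged generator on $\mathcal X$ is

$$\mathcal LV=\frac{\sigma^2}2\Delta V+k_p\sum_kf_k(H_kx)^\top H_k\nabla V=\frac{\sigma^2}{2\rho}\operatorname{div}(\rho\nabla V),$$

where

$$\rho(x)=\exp\Big(-\frac{k_p}{\sigma^2}\sum_k\ell_k^2\,\psi\Big(\frac{\|H_kx\|}{\ell_k}\Big)\Big),\qquad \psi(u)=\begin{cases}u^2/2,&u\le1,\\ 1/2+\log u,&u\ge1.\end{cases}\tag{13}$$

Averaging on bounded time intervals does not decide cohesion. We need an estimate that is uniform over $\mathcal X$ and applies to functions of quadratic growth.

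**Definition 2.** A function $V\in C^3(\mathcal X)$ is *admissible* if its second and third derivatives are bounded and $\|H_k\nabla V(x)\|\le C(1+\|H_kx\|)$ for all $k$ and $x$.

The function $\|x\|^2$ is admissible, as is every smooth function of compact support.

**Lemma 4.** *If $V$ is admissible, then for $T\le1$,*

$$\sup_{x\in\mathcal X}\big|T^{-1}(Q-I)V(x)-\mathcal LV(x)\big|\le C_VT^{1/4}.$$

*Proof.* Let $\Phi(t,x)=\frac{\sigma^2}2\Delta V(x)+b(t,x)^\top\nabla V(x)$. Itô's formula and Lemma 3 give

$$(Q-I)V(x)=\mathbb E_x\int_0^T\Phi(t,\delta(t))\,dt,\qquad \langle\Phi(\cdot,x)\rangle=\mathcal LV(x).$$

Put $y_k(t)=H_kx+e_k^*(t)$. Both $\Delta V$ and $\nabla V$ are Lipschitz, and $\|H_k\nabla V(x)\|\le C(1+\|y_k(t)\|)$. By (1), for almost every $t\le T$,

$$|\Phi(t,\delta(t))-\Phi(t,x)|\le C\xi+C\sum_k(1+\|y_k\|)\min\Big\{1,\frac{\xi}{\|y_k\|}\Big\}\le C\xi+C\sum_k\sqrt{\frac{\xi}{\|y_k\|}}.$$

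Taking the component of $y_k$ along a unit vector orthogonal to $H_kx$ gives $\|y_k(t)\|\ge\ell_k|\sin(\omega t-\theta)|$ for some $\theta$. Hence $\langle\|y_k\|^{-1/2}\rangle\le C$ uniformly in $x$. Finally, (5) gives $\mathbb E_x\xi\le C\sqrt T$. ∎

The function $\|x\|^2$ is not a sufficient Lyapunov function. If the error $H_kx$ of an edge is small, that edge contributes almost nothing to its drift. The next construction treats each cluster of agents with nearly equal errors as a single agent.

**Lemma 5.** *Suppose that $\sigma<\sigma_c$. There is $c>0$ such that, for every $\varepsilon>0$, some admissible $V\ge0$ and some $R>0$ satisfy*

$$\mathcal LV(x)\le\varepsilon-c\,\mathbf 1_{\{\|x\|>R\}}\qquad\text{for all }x\in\mathcal X.$$

*Proof.* *Step 1: a family of admissible functions.* Let

$$h(x)=\min_{\mathcal P}\big\{\|x-\Pi_{\mathcal P}x\|^2+|\mathcal P|\big\},$$

where the minimum runs over all vertex partitions. Then $1\le h\le n$. Let $h_1$ be the convolution of $h$ with a smooth radial probability density on $\mathcal X$, supported in the ball of radius $1/4$. All derivatives of $h_1$ are bounded. For $r>0$, put

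$$V_r(x)=\|x\|^2+r^2\big(n-h_1(x/r)\big)\ge0.$$

The Hessian of $V_r$ is bounded uniformly in $r$. Its third derivatives are bounded for each $r$.

Let $\tau$ exchange the coordinates of the two endpoints of edge $k$. This orthogonal map of $\mathcal X$ preserves $h$, and hence $V_r$. Therefore $\nabla V_r(\tau x)=\tau\nabla V_r(x)$. Since $\|\tau u-u\|=\sqrt2\|H_ku\|$ for every $u$,

$$\sqrt2\,\|H_k\nabla V_r(x)\|=\|\nabla V_r(\tau x)-\nabla V_r(x)\|\le C\|H_kx\|.$$

Thus $V_r$ is admissible. Since $\|y\|\,\|f_k(y)\|\le\ell_k^2/2$, there is also a constant $C_0$ such that

$$|\mathcal LV_r(x)|\le C_0\qquad\text{for all }r\text{ and }x.\tag{14}$$

*Step 2: the drift at a good scale.* Fix $K\ge4n$ so large that

$$c:=2\big[(1-2K^{-2})\sigma_c^2-\sigma^2\big]>0.$$

Call $r\ge\ell_{\max}$ *good for $x$* if no distance $\|x_i-x_j\|$, over all pairs of vertices, lies in $[r/K,Kr]$. For such $r$, the relation $\|x_i-x_j\|<r/K$ is an equivalence relation. Let $\mathcal P$ be its partition into classes. Each $x_i$ is within $r/K$ of the mean of its class.

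We claim that $\mathcal P$ attains the minimum defining $h(u)$ whenever $\|u-x/r\|\le1/2$. Indeed, $\|u-\Pi_{\mathcal P}u\|\le1/2+\sqrt n/K<1$, so $\mathcal P$ has value less than $|\mathcal P|+1$. A strict refinement of $\mathcal P$ has value at least $|\mathcal P|+1$. Any other partition puts in one part two vertices with $\|u_i-u_j\|\ge K-1$. Its value is then at least $(K-1)^2/2>n+1$. This proves the claim.

Convolving a quadratic polynomial with a radial density only adds a constant. Hence, near $x$, the function $V_r$ equals $\|\Pi_{\mathcal P}\cdot\|^2$ plus a constant, and

$$\mathcal LV_r(x)=2\sigma^2(|\mathcal P|-1)+2k_p\sum_kf_k(H_kx)^\top H_k\Pi_{\mathcal P}x.$$

Edges inside a class contribute zero. An edge between classes satisfies $\|H_kx\|>Kr\ge\ell_k$ and

$$\|H_k\Pi_{\mathcal P}x-H_kx\|\le2r/K\le2K^{-2}\|H_kx\|.$$

Lemma 3 and (12) now give

$$\mathcal LV_r(x)\le2\sigma^2(|\mathcal P|-1)-k_p(1-2K^{-2})\,w(\mathcal P)\le-c(|\mathcal P|-1).$$

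If $|\mathcal P|=1$, then $\|x\|\le\sqrt n\,r/K\le r$. At every good scale we therefore have

$$\mathcal LV_r(x)\le-c\,\mathbf 1_{\{\|x\|>r\}}.\tag{15}$$

*Step 3: averaging over scales.* Let $r_j=\ell_{\max}K^{3j}$ for $j=1,\dots,J$. Put $V=J^{-1}\sum_jV_{r_j}$ and $R=r_J$. The intervals $[r_j/K,Kr_j]$ are disjoint, so for each $x$ at most $n^2$ of the scales are not good. By (14) and (15),

$$\mathcal LV(x)\le\frac{n^2(C_0+c)}J-c\,\mathbf 1_{\{\|x\|>R\}}.$$

Taking $J$ large completes the proof. ∎

**Theorem 3.** *Consider the law (2) for the rotating formation (11) on any connected graph, with $\sigma_c$ and $\rho$ given by (12) and (13).*

1. *If $\sigma<\sigma_c$, the formation is cohesive for all sufficiently large $\omega$. The function $\rho$ is integrable, and the stationary laws $\nu_\omega$ converge weakly to $\rho\,dx/\int\rho$ as $\omega\to\infty$.*
2. *If $\sigma\ge\sigma_c$, then for every $x$ and $R$,*
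$$\lim_{\omega\to\infty}\ \limsup_{t\to\infty}\ \mathbb P_x(\|\delta(t)\|\le R)=0.$$
3. *If $2(n-1)\sigma^2>k_p\sum_k\ell_k^2$, the formation disperses for all sufficiently large $\omega$. When the partition into single vertices attains the strength, this condition is exactly $\sigma>\sigma_c$.*

*Proof.* We first identify the possible limits. Suppose that stationary laws $\nu_\omega$ exist along a sequence $\omega\to\infty$ and converge vaguely to a nonzero measure $\nu$. We show that $\rho$ is then integrable and $\nu$ is proportional to $\rho\,dx$.

For $V\in C_c^\infty(\mathcal X)$, invariance and Lemma 4 give $\nu(\mathcal LV)=0$. The drift of $\mathcal L$ is bounded and Lipschitz, so its martingale problem is well posed. By Echeverría's theorem [16, Thm. 4.9.17], a probability measure annihilating all these functions $\mathcal LV$ is invariant for the diffusion generated by $\mathcal L$. This applies to $\hat\nu=\nu/\nu(\mathcal X)$.

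The semigroup $S_t$ of this gradient diffusion is symmetric with respect to $\rho\,dx$. For bounded Borel sets $B$ and $B'$, this means that

$$\int_B S_t(x,B')\rho(x)\,dx=\int_{B'}S_t(x,B)\rho(x)\,dx.$$

Let $t\to\infty$ through the integers and apply Lemma 1 to this diffusion. We get $\hat\nu(B')\int_B\rho=\hat\nu(B)\int_{B'}\rho$, which proves the assertion.

*Item 1.* Take $0<\varepsilon<c/2$, and take $V$ and $R$ from Lemma 5. By Lemma 4, for all large $\omega$,

$$T^{-1}(Q-I)V\le2\varepsilon-c\,\mathbf 1_{\{\|x\|>R\}}.$$

Lemma 1 gives cohesion and $\nu_\omega(\|x\|>R)\le2\varepsilon/c$. Since $\varepsilon$ is arbitrary, the laws $\nu_\omega$ are tight along every sequence $\omega\to\infty$. Every limit point is therefore a probability measure, and it equals $\rho\,dx/\int\rho$.

*Item 2.* Let $\mathcal P$ attain the strength. On the set $\|x-\Pi_{\mathcal P}x\|\le1$, the vectors $H_kx$ of edges inside a part are bounded. The others have norm at most $\sqrt2(1+\|\Pi_{\mathcal P}x\|)$. On this set,

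$$\rho(x)\ge C^{-1}\big(1+\|\Pi_{\mathcal P}x\|\big)^{-k_pw(\mathcal P)/\sigma^2}.$$

Now $k_pw(\mathcal P)/\sigma^2=2(|\mathcal P|-1)\sigma_c^2/\sigma^2$, which is at most the rank of $\Pi_{\mathcal P}$. Hence $\rho$ is not integrable, and every vague limit of stationary laws is zero.

If the formation disperses at a given $\omega$, the inner limit in item 2 is zero. Otherwise, for large $\omega$, the bound (5) shows that between time $t$ and the next multiple of $T$ the error moves by at most $1$, with conditional probability at least $1/2$. The inner limit is then at most $2\nu_\omega(\|x\|\le R+1)$, which tends to zero.

*Item 3.* For $V=\|x\|^2$, Lemma 3 gives $\mathcal LV\ge2(n-1)\sigma^2-k_p\sum_k\ell_k^2>0$. By Lemma 4, the function $A_0=T^{-1}(Q-I)V$ has a positive infimum for large $\omega$. Lemma 2 gives dispersal. ∎

**Remark 2.** After rescaling time, $\omega\to\infty$ is the same as $k_p/\omega\to0$ with $\sigma^2/k_p$ fixed. Theorem 3 therefore also describes the low-gain limit at a fixed rotation speed.

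### C. A bearing-only law without a threshold

The threshold is caused by the projection in (2), and is not a limitation of bearing sensing. Let $g_{ij}=p_{ij}/\|p_{ij}\|$, with value zero when $p_{ij}=0$. Consider the gradient law of [17], with feedforward added:

$$v_i=k_p\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*)+\dot p_i^*.\tag{16}$$

**Proposition 1.** *Under Assumption 1, the law (16) makes the formation cohesive for every $\sigma>0$.*

*Proof.* The error drift is now $b=-k_p\sum_kH_k^\top(g_k-g_k^*)$, which is bounded. Using $1-\cos\theta\ge\frac12\sin^2\theta$ and $\pi(e_k^*)e_k=\pi(e_k^*)H_kx$, we find

$$x^\top b=-k_p\sum_k(\|e_k\|+\|e_k^*\|)(1-g_k^\top g_k^*)\le-\frac{k_p}2\,\frac{x^\top L_B(p^*(t))\,x}{\sqrt2\|x\|+\ell_{\max}}.$$

The right side is Lipschitz in $x$, uniformly in $t$. For $V=\|x\|^2$, Itô's formula, (5) and Assumption 1 therefore give $(Q-I)V\le C-c'\|x\|$ with $c'>0$. Lemma 1 applies. ∎

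## V. EXAMPLES

The following examples for the law (2) are computed from the theorems.

*A triangle with one moving agent.* Take an equilateral triangle of side $\ell$ in the plane. Let one agent move uniformly on a circle of radius $0<a<\ell$ about its vertex. If $H_kz=0$ for one edge, the other two edge vectors of $z$ lie on a common line. Minimizing over this line gives $\kappa=\ell^2/2$. The left side of (9) is $2a^2<4\kappa$, so Theorem 2 applies and

$$\sigma_0^2=k_pa^2/2$$

at every angular speed. For $k_pa^2/3<\sigma^2<k_pa^2/2$, the formation is cohesive but its stationary mean-square error is infinite.

*Rotating trees.* Every partition has at least $|\mathcal P|-1$ edges between its parts, and deleting a shortest edge of a tree leaves two parts. Hence

$$\sigma_c^2=k_p\ell_{\min}^2/2,$$

whatever the number of agents. This is $n-1$ times the sufficient bound of Theorem 1. Among spanning trees on a given shape, a tree of maximum total length has the largest $\sigma_c$, because it maximizes the shortest edge.

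*A rotating square.* Take the square of side $\sqrt2$ and the gain $k_p=1$ used in [1]. In each of the following graphs, the partition into single vertices attains the strength.

| Sensing graph | BPE constant $\mu$ | $\sigma_c^2$ |
|---|---|---|
| Three sides | $1/2$ | $1$ |
| Four sides | $1/2$ | $4/3$ |
| Sides and diagonals | $1/2$ | $8/3$ |

For each fixed $\sigma\ne\sigma_c$ and sufficiently fast rotation, these formations are cohesive below $\sigma_c$ and disperse above it. The constant $\mu$ does not distinguish them.

## VI. CONCLUSION

For periodic BPE formations, the projection law of [1] tolerates only a finite level of white velocity noise. For oscillations about a rigid formation satisfying (9), that level is set by the mean-square transverse motion of the desired edges. For planar formations in the limit of fast uniform rotation, it is set by the strength of the sensing graph.

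Two cases are left open. Theorem 2 does not treat the critical values $\sigma=\sigma_0$ and $q=q_0$. For $\sigma\ge\sigma_c$, Theorem 3 shows that the error escapes every ball as $\omega\to\infty$, but it proves dispersal at a fixed large $\omega$ only under the condition of item 3.
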